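# The price of finding the right resolution in deterministic reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much a learner loses by having to find the right resolution of a continuous state space, compared with a learner that was built for the domain and only has to verify its guess. We work in the model of Bernstein and Shimkin (2010): a deterministic MDP with $n$-dimensional states, $A$ actions, discount factor $\gamma$ and $\beta$-Lipschitz dynamics. We first show that their ARL algorithm, with a modified splitting rule, competes with the smallest kernel set whose upper value function is $\epsilon$-accurate. We then compare it with arbitrary learners that may restart from the initial state. If $\gamma\beta\le1$, it is optimal on every instance. If $\gamma\beta>1$, no learner is. The best competitive ratio is then $\epsilon^{-\chi}$, where

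$$\frac1\chi=\frac{\ln(1/\gamma)}{\ln A}+\frac{\ln(1/\gamma)}{n\ln(\gamma\beta)},$$

and the same algorithm attains it. We also determine the minimax sample complexity in this expansive case. All bounds hold up to logarithmic factors, and the instance-wise upper bounds assume some slack in the known reward bounds.

**Keywords** Reinforcement learning · Adaptive resolution · Instance optimality · Lower bounds

## 1 Introduction

A learning algorithm for a Markov Decision Process (MDP) with continuous states must decide how finely to represent each part of the state space. A uniform grid is exponentially large in the dimension. Adaptive-resolution methods refine only where it seems necessary, and their success should be measured against the resolution that the domain really needs.

Bernstein and Shimkin (2010) introduced the Adaptive-resolution Reinforcement Learning (ARL) algorithm for deterministic Lipschitz domains. They bounded its mistakes in terms of a uniformly fine kernel set, and also in terms of the kernel set that it happens to produce. They left open whether the best kernel set for the domain can take the place of these two.

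Later work falls into two groups. The first bounds the cost of learning by a geometric or combinatorial parameter. Yang et al. (2019) use the doubling dimension, while Cao and Krishnamurthy (2020) and Sinclair et al. (2023) use the zooming dimension. These finite-horizon results rely on Lipschitz optimal value functions. With discounting and $\gamma\beta>1$, only Hölder continuity is available. Optimistic planning (Hren and Munos 2008) needs no continuity, and its cost is governed by the branching factor of the near-optimal lookahead tree. For non-expansive dynamics and a simulator, Belomestny (2026) determines the worst-case exponent for estimating the value of one state, up to a constant factor.

The second group concerns *instance optimality* (Fagin et al. 2003), in which an algorithm is compared on each input with the best correct algorithm for that input. Near instance optimality is known for certified Lipschitz optimization (Bachoc et al. 2021) and for finite deterministic MDPs with noisy rewards (Tirinzoni et al. 2022). Neither problem requires generalizing unknown dynamics between states.

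In this paper we ask whether the right resolution is harder to *find* than to *verify*, and by how much. We obtain three results.

1. A variant of ARL competes with the best kernel set for the ARL operator, for all $\beta$ and $\gamma$. This holds both along a single trajectory and with restarts.
2. Suppose that some correct learner needs $C$ samples on a given domain. With restarts, our algorithm then needs at most a weighted geometric mean of $C$ and the size of the full lookahead tree. The weight of the tree is zero exactly when $\gamma\beta\le1$.
3. For $\gamma\beta>1$ this bound, capped at the minimax rate, is tight for every $C$, even for learners with a simulator.

The threshold $\gamma\beta=1$ entered the original analysis through the regularity of the value function. It turns out to be the point at which instance optimality becomes impossible. To our knowledge, neither this threshold phenomenon nor the exponents below were known.

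Sections 2 and 3 give the model and definitions, and Sect. 4 the algorithm. The results are stated in Sect. 5. We prove the upper bounds in Sect. 6 and the lower bound in Sect. 7, and conclude in Sect. 8.

## 2 Model and performance metrics

Let $\mathbb X=[0,1]^n$, with the maximum norm $|\cdot|$, and let $\mathbb A=\{0,\dots,A-1\}$ with $A\ge2$. An MDP $M$ consists of a transition function $f:\mathbb X\times\mathbb A\to\mathbb X$ and a reward function $r$. Its optimal $\gamma$-discounted value function is $V_M$, or simply $V$, where $0<\gamma<1$. The learner knows the initial state $x_0$ and the following.

**Assumption 1** For each $a$, the map $f(\cdot,a)$ is $\beta$-Lipschitz, and $r(\cdot,a)$ is $1$-Lipschitz with values in $[0,1]$.

Call this class $\mathcal M$. As in Bachoc et al. (2021), our instance-wise bounds require that the known reward bounds are not exactly tight. Fix $\eta\in(0,1/2]$, which the learner need not know.

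**Assumption 2** For each $a$, the true reward $r(\cdot,a)$ is $(1-\eta)$-Lipschitz with values in $[0,1-\eta]$.

Call this subclass $\mathcal M_\eta$. No slack is assumed in $\beta$.

Given $\epsilon\in(0,1)$, let $H$ be the least integer with $\gamma^H\le(1-\gamma)^2\epsilon/8$. The letter $c$ denotes positive constants that depend only on $n,A,\beta,\gamma,\eta$. We write $X\lesssim Y$ for $X\le cH^cY$, so this notation hides powers of $\ln(1/\epsilon)$.

A *plan* is a sequence $u=(a_0,\dots,a_{H-1})$. Its return is $J(x_0,u)=\sum_{t<H}\gamma^tr(x_t,a_t)$, where $x_{t+1}=f(x_t,a_t)$. The plan is *$\epsilon$-optimal* if $J(x_0,u)\ge V(x_0)-\epsilon$.

We consider two protocols. In the *continuing* protocol there is one infinite trajectory. The policy-mistake count $\mathrm{PMC}(\epsilon)$ is the number of times $t$ at which the discounted return collected from $t$ onward is less than $V(x_t)-\epsilon$.

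In the *restart* protocol, which Bernstein and Shimkin use in their experiment, the learner may return to $x_0$ at any time. It must eventually output a plan, and its *cost* is the number of transitions it observes. For comparison we also consider *simulator learners*, which may query $(f(x,a),r(x,a))$ at any pair. Learners may be randomized.

**Definition 1** A learner is *correct* if, on every $M\in\mathcal M$, it outputs an $\epsilon$-optimal plan with probability at least $2/3$. We denote by $\mathrm{OPT}_\epsilon(M)$ the infimum of the expected cost on $M$ over all correct restart learners. The *competitive ratio* of a learner is the supremum, over $M\in\mathcal M_\eta$ and $x_0$, of its expected cost divided by $1+\mathrm{OPT}_\epsilon(M)$.

The learner in the definition of $\mathrm{OPT}_\epsilon(M)$ may be designed for $M$, but it must remain correct on all other domains.

## 3 Preliminaries

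### 3.1 Exponents and modulus of continuity

Set

$$p=\log_{1/\gamma}A,\qquad q=n\max\{0,\log_{1/\gamma}(\gamma\beta)\},\qquad s=\frac n{n+q}.$$

Up to logarithmic factors, the lookahead tree has $\epsilon^{-p}$ nodes and a uniform grid of sufficient resolution has $\epsilon^{-(n+q)}$ cells. Define

$$\omega(z)=\sum_{k\ge0}\gamma^k\min\{1,\beta^kz\}.$$

This function is nondecreasing and concave with $\omega(0)=0$, and hence subadditive. It satisfies

$$\omega(z)=z+\gamma\omega(\beta z),\qquad 0\le z\le1.\tag{1}$$

Applying the same actions from two states shows that $|V(x)-V(y)|\le\omega(|x-y|)$.

**Lemma 1** *For $0<z\le1$, we have $\gamma z^s\le\omega(z)\le cz^s\ln(e/z)$.*

*Proof* Since $\gamma\beta^s\le1$, each term of the series is at most $\gamma^k(\beta^kz)^s\le z^s$. The terms with $k\ge\log_{1/\gamma}(1/z)$ sum to at most $z/(1-\gamma)$. This gives the upper bound.

If $s=1$, the first term gives the lower bound. Otherwise $\gamma=\beta^{-s}$, and the least $k$ with $\beta^kz\ge1$ contributes $\beta^{-ks}\ge(z/\beta)^s=\gamma z^s$. □

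### 3.2 Kernel sets

A *kernel set* $\Phi$ consists of one finite family $\Phi(a)$ per action, each made of nonnegative functions that sum to one on $\mathbb X$. Each $\phi\in\Phi(a)$ has a sample point $z_\phi$ and a *radius* $\Delta(\phi)\in(0,1]$, such that $|x-z_\phi|\le\Delta(\phi)$ whenever $\phi(x)>0$. We write $|\Phi|=\sum_a|\Phi(a)|$.

Following Bernstein and Shimkin (2010), let

$$\mathrm{UI}(\phi)=\{y\in\mathbb X:|y-f(z_\phi,a)|\le\beta\Delta(\phi)\},$$

and define the *upper value function* (UVF) by

$$\begin{aligned}\widetilde V(x)&=\max_a\sum_{\phi\in\Phi(a)}\phi(x)\widetilde Q(\phi),\\ \widetilde Q(\phi)&=r(z_\phi,a)+\Delta(\phi)+\gamma\Big[\inf_{\mathrm{UI}(\phi)}\widetilde V+\omega(2\beta\Delta(\phi))\Big].\end{aligned}\tag{2}$$

The operator in (2) is a monotone $\gamma$-contraction. If $\phi(x)>0$, then $f(x,a)$ lies in $\mathrm{UI}(\phi)$, a set of diameter at most $2\beta\Delta(\phi)$. The operator therefore maps $V$ to a function that is at least $V$. Using also $\omega\le1/(1-\gamma)$, we get

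$$0\le V\le\widetilde V\le2/(1-\gamma)^2.\tag{3}$$

**Definition 2** (Best kernel set) For $\mathbb X_0\subseteq\mathbb X$, let $N^*_\epsilon(\mathbb X_0)$ be the least size of a kernel set with $\widetilde V\le V+\epsilon$ on $\mathbb X_0$. We write $N^*_\epsilon(x_0)$ when $\mathbb X_0=\{x_0\}$.

The shapes, overlaps and sample points of these kernels may be chosen with full knowledge of $M$.

### 3.3 Certificates

The next benchmark does not depend on a particular operator. It is an analogue of randomized certificate complexity for Boolean functions (Aaronson 2008).

**Definition 3** (Certificate) A random finite set $S\subset\mathbb X\times\mathbb A$ is a *certificate* for $M$ if every $M'\in\mathcal M$ with $V_{M'}(x_0)>V_M(x_0)+\epsilon$ differs from $M$ somewhere on $S$ with probability at least $2/3$. Let $C_\epsilon(M)=\max\{1,\inf\mathbb E|S|\}$, where the infimum is over certificates.

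**Lemma 2** *We have $C_\epsilon(M)\le N^*_\epsilon(x_0)$. If a correct restart or simulator learner has expected cost $Q$ on $M$, then $C_\epsilon(M)\le Q+H$.*

*Proof* An MDP that agrees with $M$ on the samples of a kernel set has the same UVF. By (3), the samples of the best kernel set form a certificate.

For the second claim, assume $Q<\infty$. Let $S$ contain the pairs that the learner observes on $M$ and the pairs along its output plan. Fix $M'$ as in Definition 3. If $M'$ agrees with $M$ on $S$, then the same random seed produces the same plan on $M'$. Its return there is at most $V_M(x_0)<V_{M'}(x_0)-\epsilon$. By correctness on $M'$, this event has probability at most $1/3$. □

## 4 The algorithm

We keep the UVF and the greedy policy of ARL. The kernels are indicators of dyadic cubes, which we call *cells*, so (2) reduces to a finite dynamic program. ARL splits a kernel after a fixed number of visits. We split only when the collected return falls short of the UVF.

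A *window* is a sequence of $H$ consecutive steps, after initialization, with no restart and no change of $\Phi$ between them.

**Algorithm 1** (ARL with a return test)

1. *Initialization.* Try each action once. Let $\Phi(a)$ consist of the single cell $\mathbb X$, with this sample and radius $1$.
2. *Policy.* In state $x$, choose an action that attains the maximum in (2). Break ties in a fixed order.
3. *Test.* Whenever a window is completed, with first state $x$ and actions $u$, compute $E=\widetilde V(x)-J(x,u)$. The window *fails* if $E>\epsilon$.
4. *Splitting.* After a failure, split every cell used in the window into its $2^n$ dyadic children. The children receive a sample that the window observed in their parent. Their radius is the side length of the parent. Recompute $\widetilde V$.

In the continuing protocol the windows overlap and the algorithm runs forever. In the restart protocol every window starts at $x_0$, and the algorithm outputs the actions of the first window that does not fail. By (3), this plan is $\epsilon$-optimal.

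## 5 Main results

Our first result bounds the performance in terms of the best kernel set.

**Theorem 1** *Let $M\in\mathcal M_\eta$.*

1. *In the continuing protocol, let $\mathbb X_0$ be any set that contains the trajectory, for example the set of states reachable from $x_0$. Then both $\mathrm{PMC}(\epsilon)$ and the number of cells created by Algorithm 1 are $\lesssim N^*_\epsilon(\mathbb X_0)$.*
2. *In the restart protocol, both its cost and its number of cells are $\lesssim N^*_\epsilon(x_0)$.*

To compare with arbitrary learners, define

$$\theta=\frac p{p+q},\qquad\chi=\frac{pq}{p+q},\qquad\kappa=\frac{p(n+q)}{p+n+q},$$

and

$$G_\epsilon(C)=\min\{C^\theta\epsilon^{-\chi},\ \epsilon^{-\kappa}\}.$$

The first term equals $C^\theta(\epsilon^{-p})^{1-\theta}$, which is the geometric mean mentioned in the introduction.

**Theorem 2** *In the restart protocol, Algorithm 1 is correct. On every $M\in\mathcal M_\eta$, its cost and its number of cells are $\lesssim G_\epsilon(C_\epsilon(M))$. The bound $\lesssim\epsilon^{-\kappa}$ holds on all of $\mathcal M$.*

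**Theorem 3** *Let $\gamma\beta>1$. For all sufficiently small $\epsilon$ and every $C\ge1$, there is a finite family $\mathcal F\subset\mathcal M_{1/2}$, with a common initial state, such that:*

1. *$\mathrm{OPT}_\epsilon(M)\lesssim C$ for every $M\in\mathcal F$.*
2. *Every correct learner, even with a simulator, has expected cost $\gtrsim G_\epsilon(C)$ on some $M\in\mathcal F$.*

**Corollary 1** *The following hold up to logarithmic factors.*

1. *Let $\gamma\beta\le1$. On every $M\in\mathcal M_\eta$, the cost of Algorithm 1 equals each of $1+\mathrm{OPT}_\epsilon(M)$, $C_\epsilon(M)$ and $N^*_\epsilon(x_0)$.*
2. *Let $\gamma\beta>1$. Among correct learners, the best competitive ratio is $\epsilon^{-\chi}$ and the best worst-case expected cost is $\epsilon^{-\kappa}$. Algorithm 1 attains both.*

*Proof* If $\gamma\beta\le1$, then $G_\epsilon(C)\le C$. Algorithm 1 is a correct restart learner, and its final kernel set satisfies $\widetilde V(x_0)\le V(x_0)+\epsilon$. Part 1 thus follows from Lemma 2 and Theorem 2.

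The same two results give the upper bounds in part 2. The lower bounds are Theorem 3 with $C=1$ and with $C$ large. □

### Discussion

The minimax exponent satisfies $1/\kappa=1/p+1/(n+q)$. It is strictly smaller than both the tree exponent $p$, which is the worst case of Hren and Munos (2008), and the grid exponent $n+q$ of Bernstein and Shimkin (2010). For example, take $A=2$, $n=1$, $\gamma=1/2$ and $\beta=4$. The grid has size $\epsilon^{-2}$ and the tree has size $\epsilon^{-1}$. The minimax cost is $\epsilon^{-2/3}$, and the best competitive ratio is $\epsilon^{-1/2}$.

Theorems 1 and 3 together also measure the conservatism of the operator (2). For $\gamma\beta>1$, they give domains with $\mathrm{OPT}_\epsilon(M)\lesssim1$ and $N^*_\epsilon(x_0)\gtrsim\epsilon^{-\chi}$. The operator charges each kernel at once for the worst possible amplification of its error. This charge is what lets us find its best kernel set (Lemma 4). A learner designed for the domain can instead check that the amplification does not occur.

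## 6 Analysis of the algorithm

Let $F$ be the number of failed windows. The algorithm creates at most $A+2^nHF$ cells, and its cost in the restart protocol is at most $A+H(F+1)$.

In the continuing protocol, suppose that $t\ge A$ and that no split follows any of the steps $t,\dots,t+H-1$. These steps form a window that passes the test. By (3) and the nonnegativity of rewards, $t$ is not a mistake. Hence $\mathrm{PMC}(\epsilon)\le A+HF$. It remains to bound $F$.

### 6.1 Critical cells

Consider a failed window and relabel its steps as $(x_t,a_t)$, $0\le t<H$. Let $\Delta_t$ be the radius of the cell used at step $t$. Choose a step $t$ that maximizes $\gamma^t\omega(\Delta_t)$, and call this step and its cell *critical*.

**Lemma 3** *At the critical step of a failed window,*

$$\max\{\epsilon,\ V(x_0)-J(x_0,u)\}\le3H\gamma^t\omega(\Delta_t).\tag{4}$$

*Proof* At each step $i$, the action is greedy and $x_{i+1}$ lies in the uncertainty set of the cell used. By (2), concavity and (1),

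$$\widetilde V(x_i)-r(x_i,a_i)-\gamma\widetilde V(x_{i+1})\le2\Delta_i+\gamma\omega(2\beta\Delta_i)\le2\omega(\Delta_i).$$

Sum with weights $\gamma^i$. Since $\gamma^H\widetilde V\le\epsilon/4$, we obtain $E\le2H\gamma^t\omega(\Delta_t)+\epsilon/4$. As $E>\epsilon$, this gives $E\le3H\gamma^t\omega(\Delta_t)$. Finally, $E\ge V(x_0)-J(x_0,u)$ by (3). □

A critical cell is split immediately, so distinct failed windows have distinct critical cells. Let $F(\Delta)$ count the critical cells of radius $\Delta$. If $F(\Delta)>0$, then $\omega(\Delta)\ge\epsilon/(3H)$ by (4), and Lemma 1 gives

$$\ln(e/\Delta)\le cH,\qquad\omega(\Delta)\le cH\Delta^s.\tag{5}$$

Radii are powers of two, so $F\le cH\max_\Delta F(\Delta)$. In particular, $F$ is finite on all of $\mathcal M$, and the algorithm is correct.

A cell of radius $\Delta$ has side $\Delta/2$, unless it is an initial cell. Hence, for $R\ge\Delta$, at most $c(R/\Delta)^n$ cells of radius $\Delta$ lie within distance $R$ of a given point.

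### 6.2 Proof of Theorem 1

The infimum in (2) lets a kernel set bound the value of a state through neighbouring states that the process never visits. The next lemma shows that an accurate kernel set must nevertheless have samples near every good trajectory.

**Lemma 4** *Let $M\in\mathcal M_\eta$, and let a kernel set $\Phi^*$ have UVF $\widetilde V^*$ with $\widetilde V^*(x_0)\le V(x_0)+\epsilon$. For every plan $u$ from $x_0$ and every $t<H$, some $\psi\in\Phi^*(a_t)$ satisfies*

$$\gamma^t\omega(|x_t-z_\psi|)\le c\,\big(V(x_0)-J(x_0,u)+2\epsilon\big).$$

*Proof* We construct an auxiliary sequence of states, starting with $y_0=x_0$. Given $y_t$, choose $\psi_t\in\Phi^*(a_t)$ with $\psi_t(y_t)>0$ and $\widetilde Q^*(\psi_t)\le\widetilde V^*(y_t)$. Such a kernel exists because the sum in (2) is an average. Then choose $y_{t+1}\in\mathrm{UI}(\psi_t)$ at which $\widetilde V^*$ is within $\epsilon/H$ of its infimum over this set.

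With $j_t=2\beta\Delta(\psi_t)$, we have

$$\widetilde V^*(y_t)\ge r(y_t,a_t)+\gamma\omega(j_t)+\gamma\widetilde V^*(y_{t+1})-\epsilon/H.$$

Put $W=\sum_{t<H}\gamma^{t+1}\omega(j_t)$. Summing with weights $\gamma^t$ gives

$$V(x_0)+2\epsilon\ge\sum_{t<H}\gamma^tr(y_t,a_t)+W.\tag{6}$$

Let $w_t=|x_t-y_t|\le1$. Both $y_{t+1}$ and $f(y_t,a_t)$ lie in $\mathrm{UI}(\psi_t)$, so $w_{t+1}\le\beta w_t+j_t$. By subadditivity and (1),

$$\gamma\omega(w_{t+1})\le\omega(w_t)-w_t+\gamma\omega(j_t).$$

Since $w_0=0$, telescoping yields

$$\gamma^t\omega(w_t)+\sum_{i<t}\gamma^iw_i\le W,\qquad t\le H.\tag{7}$$

By (7) and Assumption 2, the reward sum in (6) is at least $J(x_0,u)-(1-\eta)W$. Therefore

$$\eta W\le V(x_0)-J(x_0,u)+2\epsilon.$$

Finally, $|x_t-z_{\psi_t}|\le w_t+\Delta(\psi_t)$, and $\omega(\Delta(\psi_t))\le c\,\omega(j_t)$ by monotonicity and concavity. With (7), this gives $\gamma^t\omega(|x_t-z_{\psi_t}|)\le cW$. □

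*Proof of Theorem 1* Let $\Phi^*$ be a best kernel set for $\mathbb X_0$, taking $\mathbb X_0=\{x_0\}$ in part 2. Every failed window starts in $\mathbb X_0$. Apply Lemma 4 at its critical step, whose cell has radius $\Delta$. By (4), some sample point $z$ of $\Phi^*$ satisfies

$$\omega(|x_t-z|)\le cH\omega(\Delta).$$

Lemma 1 and (5) then give $|x_t-z|\le cH^{2/s}\Delta$. Each sample point can therefore account for at most $cH^{2n/s}$ critical cells of radius $\Delta$. Summing over radii,

$$F\le cH^{2(n+q)+1}|\Phi^*|.\qquad\square$$

### 6.3 Proof of Theorem 2

Fix $\Delta$ with $F(\Delta)>0$, and put $y=\Delta^s$ and $C=C_\epsilon(M)$. We count the critical cells of radius $\Delta$ in three ways.

*By volume.* We have

$$F(\Delta)\le c\Delta^{-n}=cy^{-(n+q)}.\tag{8}$$

*By depth.* By (4), a critical step satisfies $\gamma^{-t}\le3H\omega(\Delta)/\epsilon$. All windows start at $x_0$, so at most $2A^{t+1}=2A\gamma^{-pt}$ state-action pairs can occur at steps $0,\dots,t$. Each pair belongs to at most two cells of radius $\Delta$. By (5),

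$$F(\Delta)\lesssim(y/\epsilon)^p.\tag{9}$$

*By the certificate.* Let $R=9H\omega(\Delta)/\eta\ge\Delta$, and suppose first that $R\le1$. For a critical step $(x_t,a_t)$, define $M'$ by adding $\eta(R-|x-x_t|)_+$ to $r(x,a_t)$. By Assumption 2, $M'\in\mathcal M$. By (4),

$$V_{M'}(x_0)\ge J(x_0,u)+9H\gamma^t\omega(\Delta)\ge V_M(x_0)+2\epsilon.$$

Any certificate $S$ must therefore contain, with probability at least $2/3$, a pair whose state is within distance $R$ of this critical cell. The critical cells are not random, so summing over them gives

$$\tfrac23F(\Delta)\le c(R/\Delta)^n\,\mathbb E|S|.$$

Thus $F(\Delta)\le cC(R/\Delta)^n$. If $R>1$, the same inequality follows from (8). By (5),

$$F(\Delta)\lesssim Cy^{-q}.\tag{10}$$

The geometric mean of (10) and (9), with weights $\theta$ and $1-\theta$, is $C^\theta\epsilon^{-\chi}$. The geometric mean of (8) and (9), with weights proportional to $p$ and $n+q$, is $\epsilon^{-\kappa}$. Neither depends on $\Delta$, and the second does not use Assumption 2. □

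## 7 Proof of the lower bound

The hard domains work in three phases. The actions first select one point of a fine grid. All grid points are then mapped to a common state, except for one hidden point, whose image is slightly displaced. Finally, the displacement is amplified into a reward. Writing actions into the coordinates of the state and hiding a bump at a grid point is also the approach of Belomestny (2026). Amplification by expansive dynamics is used by Maran et al. (2024).

Our additional task is to make these domains cheap to verify. The amplifier *saturates*, so a larger displacement would earn no more than the hidden one. The grid then needs to be checked only at a coarse resolution. We also add side lanes through which a restart learner can observe the saturation.

Throughout this section $\gamma\beta>1$, so in particular $\beta>1$.

### 7.1 Stages and lanes

Let $K=2^{\tau_0}$ be the least power of two that exceeds $(8H/\gamma+2\beta+1)^n$. Set

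$$\nu=\min\Big\{\frac12,\frac{\beta-1}{\beta+1}\Big\},\qquad\ell=\frac1{4H},\qquad\Lambda=\frac{\nu\ell}K,\qquad\sigma=\frac{\nu\Lambda}2.$$

Note that $\sigma\gtrsim1$ and $\gamma^{\tau_0}\gtrsim1$. Let $e_1,\dots,e_n$ be the standard basis. For each *stage* $0\le t\le H$ and *lane* $0\le i<K$, define a center and a box,

$$b_{t,i}=(\tfrac14,\dots,\tfrac14)+(t\ell+i\Lambda)e_1,\qquad B_{t,i}=b_{t,i}+[-\sigma,\sigma]^n\subset\mathbb X.$$

The initial state is $b_{0,0}$. We describe a point of a box by its *offset* $y$ from the center.

**Lemma 5** *Suppose that $f$ and $r$ are given on the boxes with $t<H$, and that for each action $a$:*

1. *$f(\cdot,a)$ is $\beta$-Lipschitz on $B_{t,i}$ and maps it into $B_{t+1,h_t(i,a)}$, where $|h_t(i,a)-h_t(i',a)|\le|i-i'|$.*
2. *$r(\cdot,a)$ is $\frac12$-Lipschitz on each box, with values in $[0,\sigma]$.*

*Then $f$ and $r$ extend to an MDP in $\mathcal M_{1/2}$.*

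*Proof* The boxes of one stage have a union of diameter at most $\nu\ell$, and consecutive stages are translates by $\ell e_1$. Two points whose stages differ by $d\ge1$ are thus at least $(d-\nu)\ell$ apart, and their images are at most $(d+\nu)\ell$ apart. For two points of one stage whose lanes differ by $d\ge1$, the same holds with $\Lambda$ in place of $\ell$. In both cases the ratio is at most $(1+\nu)/(1-\nu)\le\beta$.

Distinct boxes are at least $2\sigma$ apart, so the reward is $\frac12$-Lipschitz on their union.

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane 1934). Apply this to $r$ and to each coordinate of $f$. Then truncate to $[0,\frac12]$ and $[0,1]$, respectively. □

### 7.2 Parameters

Let $T$ be the largest integer with $\gamma^T\sigma\ge8\epsilon$, so that $T<H$. Let $k\ge0$ be the largest integer for which, with

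$$\tau=\tau_0+nk,\qquad m=T-\tau-1,$$

we have

$$A^{nk}\le C(\gamma\beta)^{nm}\qquad\text{and}\qquad2A^k\le\beta^m.\tag{11}$$

Both conditions hold for $k=0$ when $\epsilon$ is small, and the second forces $m\ge1$. Set

$$N=A^{nk},\qquad\delta=\tfrac12\sigma\beta^{-m}.$$

Then $2\delta A^k\le\sigma/2$.

To estimate $N$, put $U=\gamma^{-nk}$ and $L=\gamma^{-(T-\tau_0-1)}$. Then $N=U^p$ and $L\gtrsim1/\epsilon$. The conditions (11) read

$$U^{p+q}\le CL^q,\qquad2^nU^{p+n+q}\le L^{n+q}.$$

Increasing $k$ by one multiplies $U$ by a constant and violates one of them. Hence

$$N\gtrsim G_\epsilon(C).\tag{12}$$

Define the *saturation levels* by $\rho_t=\delta\beta^{t-\tau-1}$ for $\tau<t\le T$, and $\rho_t=0$ for $t>T$. Thus $\rho_T=\sigma/2$. Define the *tolerances* by

$$\mu_t=\min\Big\{\frac{\epsilon\gamma^{-t}}{2H},\ \frac\sigma{2\beta}\Big\}.$$

For $\tau<t<H$, let $Y_t=\{y:|y|\le\rho_t+\beta\mu_t\}$, which is contained in $[-\sigma,\sigma]^n$. Since $\gamma\beta>1$, we have $\gamma^t\rho_t\le\gamma^T\sigma/2<4\epsilon/\gamma$, and so $\rho_t/\mu_t\le8H/\gamma+\beta$. By the choice of $K$, we can pick points $\xi_{t,1},\dots,\xi_{t,K-1}\in Y_t$ such that every point of $Y_t$ is within $\mu_t$ of one of them.

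### 7.3 The domains

Let $\Pi_\rho$ denote coordinatewise truncation to $[-\rho,\rho]$. We first define a reference MDP $M_\varnothing$.

- **Lane selection** ($t<\tau_0$). Action $0$ keeps the lane $i$. Any other action leads to lane $\min\{i+2^t,K-1\}$. The new offset is $0$.
- **Side lanes** ($t\ge\tau_0$, $i\ne0$). Action $0$ keeps the lane, with offset $0$. Any other action leads to lane $0$, with offset $\xi_{t+1,i}$ if $\tau<t+1<H$ and with offset $0$ otherwise.

From stage $\tau_0$ onward, lane $0$ is never left. Its offsets evolve as follows.

- **Grid selection** ($t=\tau_0+j$, $0\le j<nk$). Under action $a$, the offset $y$ becomes $\Pi_\sigma(\beta y+a\,o_t)$, where
$$o_t=2\delta A^{\lfloor j/n\rfloor}\beta^{t+1-\tau}e_{1+(j\bmod n)}.$$
- **Collapse** ($t=\tau$). The offset becomes $0$.
- **Amplification** ($t>\tau$). The offset $y$ becomes $\Pi_{\rho_{t+1}}(\beta y)$.

Two boxes carry rewards, which do not depend on the action. On $B_{\tau_0,0}$ the reward is the constant $2\epsilon\gamma^{-\tau_0}\le\sigma$. On $B_{T,0}$ it is $\frac12\min\{|y|,\sigma/2\}$. All other boxes have reward $0$. Lemma 5 completes the definition of $M_\varnothing$.

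A plan that starts with $\tau_0$ zeros is in lane $0$ at stage $\tau_0$. Its next $nk$ actions, which we call *digits*, determine its offset at stage $\tau$. The truncation $\Pi_\sigma$ is never active along such a plan. The digit sequences thus correspond bijectively to the $N$ points of

$$\mathcal G=2\delta\{0,\dots,A^k-1\}^n.$$

For $v\in\mathcal G$, obtain $M_v$ from $M_\varnothing$ by replacing the collapse map on $B_{\tau,0}$ with

$$y\mapsto(\delta-|y-v|)_+\,e_1.$$

This map is $1$-Lipschitz and vanishes on the boundary of the box. Splitting a line segment at that boundary shows that the new transition function is still $\beta$-Lipschitz. Hence $M_v\in\mathcal M_{1/2}$. We take $\mathcal F=\{M_v:v\in\mathcal G\}$.

Put $g=\gamma^T\sigma/4\ge2\epsilon$. In $M_v$ there are three kinds of plans.

- A plan that does not start with $\tau_0$ zeros misses the first reward and earns at most $g$.
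- A plan that starts with $\tau_0$ zeros and selects a point other than $v$ earns $2\epsilon$.
- A plan that starts with $\tau_0$ zeros and selects $v$ has offset $\rho_te_1$ at each stage $t>\tau$, and earns $2\epsilon+g$.

Only plans of the last kind can be $\epsilon$-optimal. In particular, a plan is $\epsilon$-optimal for at most one member of $\mathcal F$.

### 7.4 Verification is cheap

Let $k'$ be the largest integer in $\{0,\dots,k\}$ with $2n\delta(A^{k'}-1)\le\mu_\tau$. Let $Z$ consist of the following states of stages $t<H$:

1. the reachable centers $b_{t,i}$ with $t\le\tau_0$ or $i\ne0$;
2. the states of lane $0$, at stages $\tau_0,\dots,\tau$, that are reached from $b_{\tau_0,0}$ by digit sequences whose first $nk'$ digits are zero;
3. the states $b_{t,0}+\xi_{t,i}$, for $\tau<t<H$ and $1\le i<K$.

Each of these states can be reached in $M_v$ in fewer than $H$ steps. Those of the third type are reached through the side lanes.

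**Lemma 6** $|Z|\lesssim C$.

*Proof* We have $|Z|\le2HK+HA^{n(k-k')}$, so it suffices to treat $k'<k$. In that case $2n\delta A^{k'+1}>\mu_\tau$, and hence

$$A^{k-k'}\le c\,\frac{\delta A^k}{\mu_\tau}\le c\Big(1+\frac{H\gamma^\tau\delta A^k}\epsilon\Big).$$

The definitions of $T$ and $\delta$ give $\gamma^\tau\delta\le4\epsilon\gamma^{-2}(\gamma\beta)^{-m}$. By (11), it follows that $A^{k-k'}\le cHC^{1/n}$. □

**Lemma 7** *If $M'\in\mathcal M$ agrees with $M_v$ on $Z\times\mathbb A$, then $V_{M'}(x_0)\le3\epsilon+g$.*

*Proof* Fix an action sequence and let $x'_t$ be its trajectory in $M'$. We claim that, for each $t<H$, the state $x'_t$ is within $\mu_t$ of a stage-$t$ state of $Z$.

Up to stage $\tau_0$, and for as long as it stays in a side lane, the trajectory visits only states of $Z$ and coincides with the trajectory in $M_v$. When it leaves a side lane, it arrives exactly at a state of $Z$. It remains to follow it from that point, or from $b_{\tau_0,0}$.

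Consider first the stages $\tau_0\le t\le\tau$. If the trajectory entered lane $0$ from a side lane, regard the digits that it missed as zeros. Let $\bar x_t\in Z$ be the state reached in $M_v$ by the same digits, but with the first $nk'$ replaced by zeros. Put $d_t=|x'_t-\bar x_t|$, which is $0$ on entry.

The two MDPs agree at $\bar x_t$ for every action, and $M'$ is $\beta$-Lipschitz. During the first $nk'$ digits, therefore,

$$d_{t+1}\le\beta d_t+(A-1)|o_t|,$$

and during the remaining digits $d_{t+1}\le\beta d_t$. Summing gives

$$d_t\le\beta^{t-\tau}\,2n\delta(A^{k'}-1)\le\gamma^{\tau-t}\mu_\tau\le\mu_t.$$

Now let $\tau\le t<H-1$, and suppose that $x'_t$ is within $\mu_t$ of some $z\in Z\cap B_{t,0}$. In both MDPs, the successor of $z$ has an offset of norm at most $\rho_{t+1}$. Thus

$$|x'_{t+1}-b_{t+1,0}|\le\rho_{t+1}+\beta\mu_t\le\rho_{t+1}+\beta\mu_{t+1}.$$

So $x'_{t+1}$ lies in $b_{t+1,0}+Y_{t+1}$ and is within $\mu_{t+1}$ of a state of the third type. This proves the claim.

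The reward of $M'$ at time $t<H$ therefore exceeds the largest stage-$t$ reward of $M_v$ by at most $\mu_t$. Consequently,

$$V_{M'}(x_0)\le2\epsilon+g+\sum_{t<H}\gamma^t\mu_t+\frac{\gamma^H}{1-\gamma}\le3\epsilon+g.\qquad\square$$

### 7.5 Proof of Theorem 3

For part 1, consider the following restart learner, designed for $M_v$. It executes the action sequences that sample $Z\times\mathbb A$ in $M_v$. It then executes one plan $u_v$ whose return in $M_v$ is $2\epsilon+g$. If every observation agrees with $M_v$, it outputs $u_v$. Otherwise it tries all $A^H$ plans and outputs the best one.

In the first case the output is $\epsilon$-optimal by Lemma 7, and in the second by the choice of $H$. The learner is therefore correct on $\mathcal M$. By Lemma 6, its cost on $M_v$ is at most $H(A|Z|+1)\lesssim C$.

For part 2, suppose that a correct simulator learner has expected cost at most $Q$ on every $M_v$. By Markov's inequality, on each $M_v$ it outputs an $\epsilon$-optimal plan within $3Q$ queries with probability at least $1/3$.

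Fix its random seed and run it on $M_\varnothing$ for at most $3Q$ queries. The open balls $\{|y-v|<\delta\}$, $v\in\mathcal G$, are disjoint, so each query distinguishes $M_\varnothing$ from at most one $M_v$. The output, if there is one, is $\epsilon$-optimal for at most one $M_v$. On every other member of $\mathcal F$, the run is identical and does not succeed within $3Q$ queries.

Averaging over seeds and over $v$ gives $(3Q+1)/N\ge1/3$, that is, $Q\ge(N-3)/9$. By (12), $Q\gtrsim G_\epsilon(C)$ for small $\epsilon$. □

## 8 Conclusion

With a return test as its splitting rule, ARL finds a kernel set that is nearly as small as the best one for its operator. With restarts, it also has the optimal competitive ratio against all correct learners, up to logarithmic factors. That ratio is at most polylogarithmic for $\gamma\beta\le1$ and is $\epsilon^{-\chi}$ for $\gamma\beta>1$.

Several questions remain.

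- We kept $n$, $\beta$ and $\gamma$ fixed. Our logarithmic factors have exponents that grow with $n+q$, and we have not optimized them.
- We do not know what the instance-wise bounds become without Assumption 2.
- The count (9) uses determinism. Stochastic domains would need a different notion of the size of the lookahead tree.
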